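# How Much Can Reserved Prizes Raise Output? The Factor 4/π in Large Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-order contests with $n$ i.i.d. agents, linear costs and a fixed budget, in which prizes may be reserved for groups. If all prizes are open to everyone, winner-take-all maximizes the expected total output. We show that reserved prizes can do better, and we determine the largest possible gain as $n$ grows. Consider any rule that pays an agent according to her group and the groups of those ranked above her, and that never penalizes overtaking. In every symmetric Bayes–Nash equilibrium, its expected total output is at most $4/\pi+O(1/n)$ times that of winner-take-all. For the best entry, the factor is $9/8+O(1/n)$. Both constants are attained in the limit, for suitable populations, by prizes reserved for nested ability classes. When groups reveal ability and the revenue curve is nondecreasing, such prizes maximize the total output among all these rules, up to a factor $1+O(1/n)$.

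## 1 Introduction

Many contests supplement their open prizes with prizes that only some entrants can win. Chess tournaments have prizes for players below given ratings, road races have age-group prizes, and conferences have student awards.

Elkind, Ghosh and Goldberg [2022] study this practice under incomplete information. Their contests have one sequence of prizes for everyone and another for a target group. They show that designing for the target group can be expensive in terms of total output. They also raise the broader question of what affirmative action in contests does to the output of all participants.

The benchmark for this question is due to Moldovanu and Sela [2001]. With linear costs and open prizes, the best contest is winner-take-all, and its expected total output is the expected second-highest ability. A contest restricted to a subgroup yields at most the expected second-highest ability in that subgroup, which is no larger. It is tempting to conclude that reserving money always costs output.

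That conclusion is false, because the two kinds of prizes interact. A reserved prize makes weak agents produce more, and every strong agent must then produce more to stay ahead of them for the open prize. With two groups, reserving a third of the budget can raise the output of *both* groups, and the total by more than 15% (Example 1).

In this paper we ask how far this effect can go. We allow any number of groups, any overlaps in eligibility, and any prize sequences.

### 1.1 Our Contribution

We work with *top-down rules*, which hand out the money in rank order without looking further down the ranking and never penalize overtaking (Definition 1). They include the contests of Elkind et al. and their extension to arbitrarily many overlapping groups. All our results concern linear costs and symmetric equilibria.

Our main result is Theorem 5. For every joint distribution of groups and abilities, no top-down rule yields more than
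$$\frac4\pi\left(\frac n{n-1}\right)^3$$
times the expected total output of winner-take-all. The constant $4/\pi\approx1.273$ cannot be lowered: there are populations and reserved prizes for which every symmetric equilibrium approaches it. For the expected best entry, the sharp constant is $9/8$. So in large contests, reserved prizes can add about 27% to the total output, and no more.

We also identify an asymptotically optimal contest when groups reveal ability and the revenue curve is nondecreasing (Theorem 4). For each ability threshold, it reserves an explicit prize for the best performer at or below that threshold. Up to a factor $1+O(1/n)$, its total output is the *harmonic mean of the highest* of $n-1$ abilities. Winner-take-all yields the *arithmetic mean of the second-highest* of $n$.

The obstacle to an upper bound is that equilibria are not available in closed form, even for two groups, and need not rank agents by ability. We do not solve for them. We decompose an arbitrary output distribution into pieces that resemble winner-take-all contests on intervals of ranks, and bound each piece in a way that does not depend on who occupies those ranks.

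### 1.2 Related Work

Elkind et al. [2022] describe equilibrium with both kinds of prizes through a differential equation, and maximize the target group's output when only one kind is used. We extend their model. Our objectives count the output of all agents.

The idea that an extra prize for disadvantaged contestants can raise total effort is due to Dahm and Esteve-González [2018], who study lottery contests with complete information. Dahm [2017] studies an extra prize in complete-information all-pay auctions. Identity-dependent prizes are considered by Gürtler and Kräkel [2010] and by Pérez-Castrillo and Wettstein [2016]. We know of no earlier sharp bound on the gain from arbitrary systems of reserved prizes.

Head starts and handicaps are other ways to favor a group [Kirkegaard, 2012; Fu and Wu, 2020]; see Chowdhury et al. [2020] for a survey. They require outputs to be measured on a scale, whereas our rules use only the ranking. The best-entry objective is studied by Chawla et al. [2019]. In the large contests of Olszewski and Siegel [2016] and Bodoh-Creed and Hickman [2018], the supply of prizes grows with the population. Our budget is fixed, so uncertainty about the strongest few agents persists in the limit.

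We use several classical tools. Our decomposition is a variant of Riesz's rising sun lemma. Inequality (6) is the easy direction of Border's [1991] theorem. The proof of Theorem 5 uses ironing in the manner of Myerson [1981]. The first case of Lemma 1 is a known moment inequality for increasing hazard rates [Barlow and Proschan, 1975], which we reprove for completeness.

## 2 Model and Preliminaries

There are $n\ge2$ agents. We write
$$m=n-1,\qquad \eta=n/m.$$
Each agent independently draws a group *label* $\ell$ and an *ability* $v>0$ from a common joint distribution, called the *population*. Atoms and unbounded abilities are allowed. An agent observes only her own draw and chooses an output $b\ge0$. She pays $cb$, where $c=1/v$ is her *cost*. After rescaling, her utility is $v\cdot\text{prize}-b$.

The designer observes the labels and the ranking of the outputs. Ties are broken uniformly at random.

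**Definition 1 (Top-down rule).** A top-down rule is a measurable function $P(\ell;\ell_1,\dots,\ell_k)\ge0$. It gives the prize of an agent with label $\ell$ when the agents above her have labels $\ell_1,\dots,\ell_k$, in that order. It must satisfy two conditions.

- *Budget:* $\sum_{j=1}^nP(\ell_j;\ell_1,\dots,\ell_{j-1})\le1$ for every sequence of labels.
- *Monotonicity:* deleting an entry from $\ell_1,\dots,\ell_k$ never decreases $P$.

Take any number of nonincreasing prize sequences with total value at most $1$, each open to some set of labels. This is a top-down rule, and the contests of Elkind et al. are the case of two labels and two sequences. Another example pays only the overall winner, in an amount that depends on her label. A rule that makes a prize depend on the labels of lower-ranked agents is not top-down.

Let $c(q)=\inf\{x:\mathbb P[\text{cost}\le x]\ge q\}$ and $v(q)=1/c(q)$. Randomizing within atoms, we give each agent a uniform *quantile* $q\in(0,1)$ such that her ability is $v(q)$. Small quantiles are strong. The *revenue curve* is $q\mapsto qv(q)$.

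### 2.1 Mathematical Preliminaries

For $0\le t\le m$, let $K(t)=1-(1-t/m)^m$. We have $e^t(1-t/m)^m\ge(1-t^2/m^2)^m\ge1-t^2/m$ and $t^2\le e^t-1$. Therefore
$$0\le e^{-t}-(1-t/m)^m\le\frac{1-e^{-t}}m,\qquad K(t)\le\eta(1-e^{-t}).\tag{1}$$

We treat two objectives together, using the following notation.

| Objective | $\varphi(t)$ | $\Phi(t)=\int_0^t\varphi$ | $\kappa$ |
|---|---|---|---|
| Total output | $1$ | $t$ | $4/\pi$ |
| Best entry | $e^{-t}$ | $1-e^{-t}$ | $9/8$ |

In both cases, set
$$Q(L)=\int_0^L\Phi(t)e^{-t}\,dt=\int_0^L\varphi(t)(e^{-t}-e^{-L})\,dt.$$

**Lemma 1.** *If $U$ has density proportional to $e^{-t}$ on a bounded interval $J\subset(0,\infty)$, then*
$$\mathbb E[\Phi(U)]\le\kappa\,\Big(\mathbb E\sqrt{\Phi(U)}\Big)^2.$$

*Proof.* First let $\Phi(t)=t$. Let $Z$ be exponential with $\mathbb E\sqrt Z=\mathbb E\sqrt U$. The hazard rate of $U$ is nondecreasing, so $-\ln\mathbb P[U>t]$ is convex and vanishes at $0$. The corresponding function for $Z$ is linear. Hence $D(t)=\mathbb P[U>t]-\mathbb P[Z>t]$ is nonnegative before some $t_0$ and nonpositive after it. Since $\int_0^\infty D(t)t^{-1/2}dt=0$,
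$$\mathbb EU-\mathbb EZ=\int_0^\infty D(t)\big(1-\sqrt{t_0/t}\big)\,dt\le0.$$
Finally, $\mathbb EZ=(4/\pi)(\mathbb E\sqrt Z)^2$ because $\Gamma(3/2)^2=\pi/4$.

Now let $\Phi(t)=1-e^{-t}$. Then $\Phi(U)$ is uniform on some interval $[a^2,d^2]$. With $S=a^2+ad+d^2$, direct integration gives
$$\frac{\mathbb E[\Phi(U)]}{(\mathbb E\sqrt{\Phi(U)})^2}=\frac98\cdot\frac{S^2-a^2d^2}{S^2}\le\frac98.\qquad\square$$

### 2.2 Equilibrium and Objective Functions

In a *symmetric equilibrium*, all agents use the same, possibly mixed, map from labels and abilities to outputs. Different groups may thus behave differently.

Fix such an equilibrium, and implement tie-breaking by independent uniform draws. An agent's *position* $u$ is $m$ times the probability that a given rival outranks her, conditional on her output and her draw. Positions are uniform on $(0,m)$, and smaller positions rank higher. Almost surely her output is
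$$b(u)=\inf\{x\ge0:\mathbb P[\text{output}>x]\le u/m\}.$$
The function $b$ is nonincreasing and right-continuous, with $b(m)=0$.

The expected total output and the expected best entry are
$$\mathrm{SUM}=\eta\int_0^mb(u)\,du,\qquad\mathrm{MAX}=\eta\int_0^m(1-u/m)^mb(u)\,du.$$
Writing $\mathrm{OUT}$ for either objective, we have
$$\mathrm{OUT}\le\eta\int_0^m\varphi(u)b(u)\,du.\tag{2}$$

Under winner-take-all, the agent with quantile $q$ produces
$$\beta_0(q)=\int_q^1m(1-z)^{m-1}v(z)\,dz$$
[Moldovanu and Sela, 2001]. The resulting objective values, denoted by $\mathrm{WTA}$, are
$$\mathrm{WTA}_{\rm sum}=\int_0^1nz\cdot m(1-z)^{m-1}v(z)\,dz,$$
$$\mathrm{WTA}_{\max}=\int_0^1\big(1-(1-z)^n\big)m(1-z)^{m-1}v(z)\,dz.$$
For both objectives,
$$V:=\int_0^m\Phi(t)e^{-t}v(t/m)\,dt\le\mathrm{WTA}.\tag{3}$$
Since $v$ is nonincreasing, it suffices to check (3) when $v$ is the indicator of $(0,q)$. For total output, it then reads $1-(1+mq)e^{-mq}\le1-(1+mq)(1-q)^m$. For the best entry, the left side is $(1-e^{-mq})^2/2$ and the right side is at least $K(mq)^2/2$. Both cases follow from $(1-q)^m\le e^{-mq}$.

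## 3 Equilibrium Analysis

We first derive an upper bound that holds for every top-down rule. We then analyze the particular rule that will match it.

### 3.1 Arbitrary Top-Down Rules

Fix a top-down rule and a symmetric equilibrium. Let $X_\ell(u)$ be the expected prize of label $\ell$ at position $u$. Let $X^\circ_\ell(u)$ be the same expectation with $n-2$ rivals instead of $n-1$, all still using the equilibrium strategy. By monotonicity, $X_\ell$ is nonincreasing.

Almost every agent $(\ell,v,u)$ satisfies
$$vX_\ell(u)-b(u)\ge vX_\ell(y)-b(y)\quad\text{for all }y\in(0,m].\tag{4}$$
Indeed, any output above $b(y)$ secures a position of at most $y$. Her equilibrium utility is therefore at least the supremum of the right side. It is also the conditional expectation of the left side given $(\ell,v)$, so the left side attains that supremum almost surely.

Let $M$ be $m$ times the joint law of one agent's label, ability, position and quantile, and put $t=mq$. Under $M$, each of $u$ and $t$ is distributed as Lebesgue measure on $(0,m)$. We assume nothing about how they are related.

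**Lemma 2.** *For $0<u<u+\Delta\le m$ and $0<L\le m$,*
$$X_\ell(u)-X_\ell(u+\Delta)\le K(\Delta)X^\circ_\ell(u),\tag{5}$$
$$\int_{\{t\le L\}}X^\circ_\ell(u)\,dM\le K(L).\tag{6}$$

*Proof.* An agent who drops from $u$ to $u+\Delta$ loses nothing unless a rival lies in between. This has probability $K(\Delta)$, and she then loses at most her prize at $u$.

Condition on the identity of the first such rival and on his position $u+y$. He does not affect her prize at $u$. The other $n-2$ rivals are independent, each conditioned to avoid $(u,u+y)$. Each lies above her with probability $u/(m-y)\ge u/m$, and its distribution given that it lies above her is unchanged.

So the list of agents above her can be obtained from the list that defines $X^\circ_\ell(u)$ by inserting entries. By monotonicity, her conditional expected prize at $u$ is at most $X^\circ_\ell(u)$. This proves (5).

For (6), apply the rule to $m$ independent agents. The left side is the expected total prize of those with $t\le L$. By the budget condition, it is at most the probability that such an agent exists, which is $K(L)$. $\square$

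The next theorem converts these constraints into a bound that depends only on the distribution of abilities.

**Theorem 1.** *Let $\lambda\ge0$ be nondecreasing and $g$ nonincreasing on $(0,m)$. Suppose that*
$$\lambda(t)v(t/m)\le g(t)\ \text{ for all }t,\qquad\int_0^L\lambda(t)e^{-t}dt\ge Q(L)\ \text{ for all }L\le m.$$
*Then every symmetric equilibrium of every top-down rule satisfies*
$$\mathrm{OUT}\le\eta^2\int_0^mg\,dK.$$

*Proof.* For $0<u<m$, define
$$\psi(u)=\sup_{u<y\le m}\frac{b(u)-b(y)}{1-e^{u-y}}.$$
By (4), (5) and (1), almost every agent satisfies
$$\psi(u)\le\eta\,vX^\circ_\ell(u).\tag{7}$$

**Decomposing the output.** For $\tau\ge0$, let
$$b_\tau(u)=\min_{u\le y\le m}\big\{b(y)+\tau(e^{-u}-e^{-y})\big\},$$
and let $y_\tau(u)$ be the smallest minimizer. It exists because $b$ is lower semicontinuous.

As a function of $\tau$, $b_\tau(u)$ is concave and Lipschitz, with derivative $e^{-u}-e^{-y_\tau(u)}$ almost everywhere. We have $b_0(u)=0$. Also $\tau(e^{-u}-e^{-y_\tau(u)})\le b_\tau(u)\le b(u)$, so $y_\tau(u)\to u$ as $\tau\to\infty$. Right-continuity then gives $b_\tau(u)\to b(u)$. Hence
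$$b(u)=\int_0^\infty\big(e^{-u}-e^{-y_\tau(u)}\big)\,d\tau.\tag{8}$$

Let $A_\tau=\{u:y_\tau(u)>u\}$. A point $u$ belongs to $A_\tau$ exactly when some $y>u$ gives a strictly smaller value than $y=u$, that is, when $\tau<e^u\psi(u)$. Thus
$$\psi(u)=\int_0^\infty e^{-u}\,\mathbf 1[u\in A_\tau]\,d\tau.\tag{9}$$

The point $y_\tau(u)$ is the smallest minimizer of $b(y)-\tau e^{-y}$ on $[u,m]$. So $y_\tau$ is constant on $[u,y_\tau(u)]$. Its values therefore partition $A_\tau$ into countably many intervals of positive length, and on each of them $y_\tau$ equals the right endpoint.

**Bounding one interval.** Let $I$ be one of these intervals, with endpoints $s$ and $s+L$. Since $\varphi$ is nonincreasing,
$$\int_I\varphi(u)\big(e^{-u}-e^{-s-L}\big)\,du\le e^{-s}Q(L).\tag{10}$$

For $y\le L$, the agents with positions in $(s,s+y)$ have $M$-measure $y$. Since $\lambda$ is nondecreasing, the integral of $\lambda(t)$ over these agents is at least $\int_0^y\lambda$, whichever agents they are. The function $e^{-u}\mathbf 1[u\in I]$ is almost everywhere a nonnegative mixture of the indicators of these initial segments. Consequently,
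$$\int_{\{u\in I\}}\lambda(t)e^{-u}\,dM\ge e^{-s}\int_0^L\lambda(y)e^{-y}dy\ge e^{-s}Q(L).\tag{11}$$

**Summing up.** Compare (10) with (11), sum over the intervals, and integrate over $\tau$. By (8), (9) and (7),
$$\int_0^m\varphi b\,du\le\int\lambda(t)\psi(u)\,dM\le\eta\int g(t)X^\circ_\ell(u)\,dM.$$
Because $g$ is nonnegative and nonincreasing, (6) bounds the last integral by $\int_0^mg\,dK$. Inequality (2) completes the proof. $\square$

### 3.2 Class Prizes

Suppose now that each agent's label is her cost. *Class $x$* consists of the agents with label at least $x$. The classes are nested, and weaker agents belong to more of them. Let $r(x)=\mathbb P[\text{label}<x]$.

**Definition 2 (Class contest).** Fix a cutoff $q^*\in(0,1]$ with $\bar x=c(q^*)<\infty$. The class contest pays $\omega(x)\,dx$ to the top-ranked agent of class $x$, where
$$\omega(x)=\theta\,(1-r(x))^m\,\mathbf 1[0<x\le\bar x],\qquad\frac1\theta=\int_0^{\bar x}(1-r(x))^m\,dx.$$

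This is a top-down rule with budget $1$. If there are $k$ cost levels and $q^*=1$, it consists of one open prize and $k-1$ reserved prizes.

For independent costs $c_1,\dots,c_m$, we have $1/\theta=\mathbb E[\min(\bar x,c_1,\dots,c_m)]$. So for $q^*=1$, the number $\theta$ is the harmonic mean of the highest of $n-1$ abilities.

**Theorem 2.** *If labels equal costs, the class contest has a symmetric equilibrium in which quantile $q$ produces $\beta(q)$, where $\beta$ is decreasing and Lipschitz, $\beta(1)=0$, and*
$$-\beta'(q)\ge\theta m(1-q)^m\quad\text{for almost all }q<q^*.$$
*In this equilibrium,*
$$\mathrm{SUM}\ge\theta\,\frac{n-1}{n+1}\,\mathbb P[\mathrm{Bin}(n+1,q^*)\ge2].$$
*If $q^*=1$, then also $\mathrm{MAX}\ge\theta/(2\eta)$.*

*Proof.* Suppose the rivals are ranked by quantile. A member of class $x$ who imitates quantile $z$ wins that class with probability
$$p_x(z)=\big(1-(z-r(x))_+\big)^m.$$
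Define
$$h(x,z)=-\omega(x)p_x'(z),\qquad\sigma(c,z)=\frac1c\int_0^ch(x,z)\,dx,\qquad\beta(q)=\int_q^1\sigma(c(z),z)\,dz,$$
using left derivatives. Note that $x<c(z)$ implies $r(x)<z$, and $x>c(z)$ implies $r(x)\ge z$. Thus $0<\sigma(c(z),z)\le\theta m$ for $0<z<1$, and $\beta$ is strictly decreasing and Lipschitz.

An output above $\beta(0)$ wins nothing more than $\beta(0)$ does, so every relevant deviation imitates some quantile $z$. For an agent with quantile $q$ and cost $c=c(q)$, the loss from doing so is
$$\int_q^z\big(\sigma(c,y)-\sigma(c(y),y)\big)\,dy.\tag{12}$$

**Producing more.** Let $z<y<q$. Then $c(y)\le c$, and $h(x,y)=0$ for $x>c(y)$. Hence $\sigma(c,y)\le\sigma(c(y),y)$, and (12) is nonnegative.

**Producing less.** Let $q<z<1$; the case $z=1$ follows by continuity. Differentiating $\sigma$ in its first argument gives
$$\sigma(c,y)-\sigma(c(y),y)=\int_c^{c(y)}\frac1{x^2}\int_0^x\big(h(x',y)-h(x,y)\big)\,dx'\,dx.$$
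Substitute this into (12) and integrate over $y$ first. For fixed $x>c$, the range of $y$ is $(r(x),z)$. It therefore suffices to show that, for $x'<x$ and $r:=r(x)<z$,
$$\omega(x')\big(p_{x'}(r)-p_{x'}(z)\big)\ge\omega(x)\big(1-p_x(z)\big).\tag{13}$$

This is immediate if $x>\bar x$. Otherwise, put $r'=r(x')\le r$. The inequality
$$(1-r')(1-r+r')\ge1-r\tag{14}$$
gives $\omega(x')p_{x'}(r)\ge\omega(x)$. Moreover,
$$\frac{p_{x'}(z)}{p_{x'}(r)}=\Big(1-\frac{z-r}{1-r+r'}\Big)^m\le p_x(z).$$
Together these prove (13), so $\beta$ is an equilibrium.

**Output.** Let $z<q^*$ and $x<c(z)$. Applying (14) to the pair $r(x)\le z$ gives $h(x,z)\ge\theta m(1-z)^m$. Averaging over $x$ gives the bound on $-\beta'$. The remaining claims follow by substituting that bound into
$$\mathrm{SUM}=\int_0^1nz\,|\beta'(z)|\,dz,\qquad\mathrm{MAX}=\int_0^1\big(1-(1-z)^n\big)|\beta'(z)|\,dz.\qquad\square$$

In large contests, this guarantee does not depend on which symmetric equilibrium is played. It also suffices for a label to certify a lower bound on ability.

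**Theorem 3.** *Consider a sequence of populations with $n\to\infty$ in which an agent with label $c$ has ability at least $1/c$. Build the class contest from the distribution of labels. Suppose that $nq^*\to\infty$ and that all labels are at least $\bar x/\rho$, where $\ln\rho=o(n)$. Then, uniformly over symmetric equilibria,*
$$\mathrm{SUM}\ge(1-o(1))\,\theta,\qquad\mathrm{MAX}\ge(1-o(1))\,\theta/2.$$

*Proof.* Let $N(x,u)$ be the $M$-measure of the agents who have label below $x$ or position at most $u$. If $s$ is the probability that a rival belongs to class $x$ and has position at most $u$, then $N(x,u)=m(r(x)+s)$. Applying (1) to both $(1-r(x))^m$ and $(1-s)^m$ shows that
$$R(c,u)-\frac{2\theta}m\le\frac{X_c(u)}c\le R(c,u),\qquad R(c,u):=\frac\theta c\int_0^{\min(c,\bar x)}e^{-N(x,u)}dx.\tag{15}$$

Let $\gamma(u)$ be the essential infimum of the labels at positions greater than $u$. It is nondecreasing, and $\bar x/\rho\le\gamma(u)\le\bar x$ for $u<mq^*$.

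Fix $L$ and put $\delta=(m(1+\ln\rho))^{-1/2}$. Take $n$ large enough that $L+\delta<mq^*$. For $0<u_0<L$, write $\gamma_0=\gamma(u_0)$ and $\gamma_1=\gamma(u_0+\delta)$. Choose an agent satisfying (4), with position $u_1>u_0+\delta$ and label $c\in[\gamma_1,\eta\gamma_1]$.

Since $N(x,u_1)\ge u_1$, we have $R(c,u_1)\le\theta e^{-u_1}$. Also $N(x,u_0)=u_0$ for $x\le\gamma_0$, and $N(x,u_0)\le u_0+\delta$ for $x\le\gamma_1$. Therefore
$$R(c,u_0)\ge\frac{\theta e^{-u_0}}c\big(\gamma_1-\delta(\gamma_1-\gamma_0)\big)\ge\theta\Big(e^{-u_0}-\delta\ln\frac{\gamma_1}{\gamma_0}-\frac1m\Big).$$
This agent has ability at least $1/c$ and does not prefer position $u_0$. By (4) and (15),
$$b(u_0)-b(u_1)\ge\theta\Big(e^{-u_0}-e^{-u_1}-\delta\ln\frac{\gamma_1}{\gamma_0}-\frac3m\Big).$$

Repeat the argument from $u_1$ until the position reaches or passes $L$. There are at most $L/\delta+1$ steps, and the logarithms sum to at most $\ln\rho$. Thus
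$$b(u_0)\ge\theta\Big(e^{-u_0}-e^{-L}-\delta\ln\rho-\frac{3(L/\delta+1)}m\Big)=\theta\big(e^{-u_0}-e^{-L}-o(1)\big).$$
Insert this into the formulas for SUM and MAX. Let $n\to\infty$, and then $L\to\infty$. $\square$

## 4 Designing Prizes to Maximize Output

### 4.1 One Reserved Prize

We begin with two groups, one open prize and one target-group prize.

**Example 1.** Target agents have ability $1/2$ and the others have ability $1$. An agent belongs to the target group with probability $2^{-1/m}$, so the number of strong agents is asymptotically Poisson with mean $\ln2$.

The class contest with $q^*=1$ has $\theta=2/3$. It offers an open prize of $2/3$ and a target-group prize of $1/3$. Theorem 2 gives $\beta(q)\ge(\theta/\eta)(1-q)^n$. Integrating this bound and $\beta_0$ over each group gives the following expected outputs as $n\to\infty$.

| Contest | Target group | Other agents | Total |
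|---|---|---|---|
| Winner-take-all | $1/4$ | $(2-\ln2)/4\approx0.327$ | $\approx0.577$ |
| One third reserved | at least $1/3$ | at least $1/3$ | at least $2/3$ |

The strong agents compete for less money and still produce more.

### 4.2 The Optimal Contest When Labels Reveal Ability

**Theorem 4.** *Suppose that the revenue curve is nondecreasing on $(0,q^*]$, and compute $\theta$ from the cost distribution as in Definition 2. Whatever the labels, every symmetric equilibrium of every top-down rule has*
$$\mathrm{SUM}\le\eta^2\theta.$$
*If labels equal costs, the class contest, in the equilibrium of Theorem 2, attains at least the fraction*
$$\frac{(n-1)^3}{n^2(n+1)}\,\mathbb P[\mathrm{Bin}(n+1,q^*)\ge2]$$
*of this bound. For fixed $q^*$, that fraction is $1-O(1/n)$.*

The hypothesis holds for every concave revenue curve with a maximizer $q^*>0$. Concavity is Myerson's regularity condition.

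*Proof.* For $t>0$, let $\bar c(t)=c(\min(t/m,q^*))$. Put
$$Z=\int_0^\infty\bar c(t)e^{-t}dt=\int_0^{\bar x}e^{-mr(x)}dx\ge\frac1\theta.$$
The function $\lambda=\bar c/Z$ is nondecreasing, and $\lambda(t)v(t/m)\le\theta$ on $(0,m)$.

Both $\lambda(t)e^{-t}$ and $te^{-t}$ are probability densities on $(0,\infty)$. By hypothesis, their ratio $\lambda(t)/t$ is nonincreasing. Hence $\int_0^L\lambda(t)e^{-t}dt\ge Q(L)$ for every $L$.

Theorem 1 with $g\equiv\theta$ gives the upper bound. Theorem 2 gives the stated fraction. $\square$

**Example 2.** Let abilities be Pareto, $v(q)=q^{-\xi}$ with $0<\xi<1$, and let labels equal costs. Theorem 4 applies with $q^*=1$, and
$$\theta=\frac{\Gamma(n+\xi)}{\Gamma(1+\xi)\Gamma(n)},\qquad\mathrm{WTA}_{\rm sum}=\frac{\Gamma(2-\xi)\Gamma(n+1)}{\Gamma(n+1-\xi)}.$$
The ratio of the optimal total output to that of winner-take-all therefore tends to
$$\frac1{\Gamma(1+\xi)\Gamma(2-\xi)}=\frac{\sin\pi\xi}{\pi\xi(1-\xi)}.$$
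At $\xi=1/2$, this equals $4/\pi$.

The weaker agents share in the gain. Take $q^*=1$ and let the target group consist of all quantiles above $q_0$. In the equilibrium of Theorem 2, it produces at least $\theta\frac{n-1}{n+1}(1-q_0)^{n+1}$.

Under winner-take-all, it produces at most $\mathrm{WTA}_{\rm sum}(1-q_0)^n$. This is because $\beta_0(q)/(1-q)^m$ is a nonincreasing function whose mean under the density $n(1-q)^m$ is $\mathrm{WTA}_{\rm sum}$. So when $q_0=o(1)$, class prizes multiply the target group's output by at least $(1-o(1))\,\theta/\mathrm{WTA}_{\rm sum}$.

### 4.3 The Largest Possible Gain

We now drop all assumptions on the population.

**Theorem 5.** *For every $n\ge2$, every population, every top-down rule and every symmetric equilibrium,*
$$\mathrm{SUM}\le\frac4\pi\,\eta^3\,\mathrm{WTA}_{\rm sum},\qquad\mathrm{MAX}\le\frac98\,\eta^3\,\mathrm{WTA}_{\max}.$$
*Both constants are sharp. For each objective and each $n$, there is a population with finitely many groups whose class contest has a symmetric equilibrium with $\mathrm{OUT}/\mathrm{WTA}\ge\kappa-O(1/n)$. Every symmetric equilibrium of that contest has $\mathrm{OUT}/\mathrm{WTA}\ge\kappa-o(1)$.*

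*Proof.* For the upper bound, we may assume that $\mathrm{WTA}$ is finite. We construct the functions required by Theorem 1.

**Smoothing.** Fix $\varepsilon\in(0,1)$. For $0<t\le m$, let
$$\bar v(t)=\varepsilon+\frac1\varepsilon\int_{1-\varepsilon}^1v(at/m)\,da.$$
This function is continuous, nonincreasing and at least $\varepsilon$. It satisfies
$$v(t/m)\le\bar v(t)\le\varepsilon+v((1-\varepsilon)t/m).$$
Since $\Phi$ is concave and $\Phi(0)=0$, a change of variable gives
$$\int_0^m\Phi(t)e^{-t}\bar v(t)\,dt\le\varepsilon+(1-\varepsilon)^{-2}V.\tag{16}$$

**Ironing.** Let $C(L)=\int_0^Le^{-t}/\bar v(t)\,dt$. Regard $Q(L)$ as a function of $C(L)$ for $0\le L\le m$. It is increasing, with slope $\Phi(L)\bar v(L)$. Let $\widehat Q$ be its least concave majorant, again indexed by $L$. The two functions agree at both endpoints. The set where $\widehat Q>Q$ is a union of disjoint open intervals $J$, on each of which $\widehat Q$ is affine in $C$.

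At an interior contact point, the concave majorant touches a differentiable function from above, so it is differentiable there with the same slope. Thus $g=d\widehat Q/dC$ exists throughout $(0,m)$. It is continuous, nonnegative and nonincreasing.

Put $\lambda=g/\bar v$. At contact points, $\lambda=\Phi$. On each interval $J$, the function $g$ is constant, so $\lambda$ is nondecreasing. Since $\lambda$ is continuous and $\Phi$ is increasing, $\lambda$ is nondecreasing on all of $(0,m)$. Moreover,
$$\lambda(t)v(t/m)\le g(t),\qquad\int_0^L\lambda(t)e^{-t}dt=\widehat Q(L)\ge Q(L).$$
Theorem 1 therefore applies. Because $g$ is nonnegative and nonincreasing, (1) turns its conclusion into
$$\mathrm{OUT}\le\eta^3\int_0^mg(t)e^{-t}dt.\tag{17}$$

**Comparison with winner-take-all.** At contact points, $g=\Phi\bar v$. On an interval $J$, the value of $g$ is the slope of the chord. Lemma 1 and the Cauchy–Schwarz inequality give
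$$\int_Jge^{-t}=\frac{\int_Je^{-t}\,\int_J\Phi e^{-t}}{\int_Je^{-t}/\bar v}\le\kappa\,\frac{\big(\int_J\sqrt\Phi\,e^{-t}\big)^2}{\int_Je^{-t}/\bar v}\le\kappa\int_J\Phi\,\bar v\,e^{-t}.$$
Add these inequalities and the contribution of the contact set. By (16) and (17),
$$\mathrm{OUT}\le\kappa\eta^3\big(\varepsilon+(1-\varepsilon)^{-2}V\big).$$
Letting $\varepsilon\to0$ and using (3) proves the upper bounds.

**Sharpness for total output.** Let labels equal costs, with $c(q)=n^{-2}\lceil n^2\sqrt q\,\rceil$ and $q^*=1$. Put
$$a_n=\int_0^1\sqrt q\;m(1-q)^{m-1}dq=\frac{\Gamma(3/2)\Gamma(n)}{\Gamma(n+1/2)}.$$
Log-convexity of $\Gamma$ gives $a_n^2\le\pi/(4n-2)$. Since $\sqrt q\le c(q)\le\sqrt q+n^{-2}$, we have $1/\theta\le a_n+n^{-2}$ and $\mathrm{WTA}_{\rm sum}\le na_n$. The equilibrium of Theorem 2 therefore has
$$\frac{\mathrm{SUM}}{\mathrm{WTA}_{\rm sum}}\ge\frac{n-1}{n+1}\cdot\frac1{na_n^2+a_n/n}\ge\frac4\pi-O(1/n).$$

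**Sharpness for the best entry.** Take instead $c(q)=n^{-2}\lceil n^2\sqrt{K(mq)}\,\rceil$. Then
$$\frac1\theta\le\int_0^m\sqrt K\,dK+n^{-2}=\frac23+n^{-2}.$$
Since $1-(1-q)^n\le\eta K(mq)$, we also have $\mathrm{WTA}_{\max}\le2\eta/3$. By Theorem 2,
$$\frac{\mathrm{MAX}}{\mathrm{WTA}_{\max}}\ge\frac{3\theta}{4\eta^2}\ge\frac98-O(1/n).$$

In both populations, the costs take finitely many values in $[n^{-2},1]$. Theorem 3 applies with $\rho=n^2$ and gives the claim about every symmetric equilibrium. $\square$

A lasting gain requires the strongest abilities to remain dispersed, as they do in both examples. For a fixed bounded ability distribution, the total output of winner-take-all tends to the highest possible ability, and no unit-budget contest can exceed that value.

## 5 Conclusion

Reserving prizes for weaker groups need not cost output. With linear costs and symmetric equilibria, top-down rules in large contests can multiply the total output of winner-take-all by $4/\pi$ and its best entry by $9/8$, and these factors are the largest possible. Equivalently, a designer who ignores groups and knows nothing about the population is asymptotically guaranteed a $\pi/4$ fraction of the total output of the best top-down rule.

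Several questions remain open. We have determined the worst-case ratios only up to $O(1/n)$, and the factor $\eta^3$ makes our upper bound weak for small $n$. Our bounds do not cover asymmetric equilibria, or rules that consult the labels of lower-ranked agents. Finally, when labels carry only partial information about ability, Theorem 5 limits the gain but does not identify the best contest.

### Ethical Considerations

We measure output, which is not the same as the participants' welfare, since additional output is costly to those who produce it. We also take labels to be verifiable and fixed. Where a label comes from past performance, class prizes may encourage agents to depress their ratings, and our model does not capture that incentive.

## References

- R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.
- A. L. Bodoh-Creed and B. R. Hickman. College assignment as a large contest. *Journal of Economic Theory*, 175:88–126, 2018.
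- K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.
- S. Chawla, J. D. Hartline, and B. Sivan. Optimal crowdsourcing contests. *Games and Economic Behavior*, 113:80–96, 2019.
- S. M. Chowdhury, P. Esteve-González, and A. Mukherjee. Heterogeneity, leveling the playing field, and affirmative action in contests. SSRN:3655727, 2020.
- M. Dahm. All-pay auctions with extra prize: A partial exclusion principle. CeDEx discussion paper, University of Nottingham, 2017.
- M. Dahm and P. Esteve-González. Affirmative action through extra prizes. *Journal of Economic Behavior and Organization*, 153:123–142, 2018.
- E. Elkind, A. Ghosh, and P. W. Goldberg. Contests to incentivize a target group. In *Proceedings of IJCAI*, 2022. arXiv:2204.14051.
- Q. Fu and Z. Wu. On the optimal design of biased contests. *Theoretical Economics*, 15(4):1435–1470, 2020.
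- O. Gürtler and M. Kräkel. Optimal tournament contracts for heterogeneous workers. *Journal of Economic Behavior and Organization*, 2010.
- R. Kirkegaard. Favoritism in asymmetric contests: Head starts and handicaps. *Games and Economic Behavior*, 76(1):226–248, 2012.
- B. Moldovanu and A. Sela. The optimal allocation of prizes in contests. *American Economic Review*, 91(3):542–558, 2001.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.
- W. Olszewski and R. Siegel. Large contests. *Econometrica*, 84(2):835–854, 2016.
- D. Pérez-Castrillo and D. Wettstein. Discrimination in a model of contests with incomplete information about ability. *International Economic Review*, 2016.
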